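# THE EXACT WORST-CASE RATE OF VALUE ITERATION POLICIES IN A CONSUMPTION-INVESTMENT PROBLEM WITH ASYMPTOTICALLY LOGARITHMIC UTILITY AND COMPACTLY SUPPORTED RETURNS

Claude

*Autonomous unpublished manuscript*

This paper determines how slowly the maximizers of the value iteration functions can approach the optimal policy of a discounted consumption-investment problem. The utility $U$ and the production function are concave and $C^2$, with $U''<0$. At zero and infinity they behave like a logarithm and a power, respectively. Let $\alpha$ be the discount factor and $p$ the total mass of the atoms of the return $\xi$, where $E|\ln\xi|<\infty$. The geometric rate of convergence is at most $\max\{\alpha,\sqrt{\alpha p}\}$. If the only atom is the lowest return $b$, then $\sqrt{\alpha p}$ is replaced by $\min\{\sqrt{\alpha p},\alpha E\xi/b\}$. For every law with compact support in $(0,\infty)$, examples with smooth utility and linear production show that this bound cannot be lowered.

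*Keywords:* discounted Markov decision processes, Euler equation, value iteration, rate of convergence, rolling horizon, random maps

*Classification:* 90C40, 91B62, 37H15

## 1. INTRODUCTION

This paper deals with the consumption-investment problem (CIP) of Cruz-Suárez, Montes-de-Oca and Zacarías [6]. Wealth $x$ yields an output $h(x)$, part of which is consumed, while the remainder earns a random return $\xi$. Lemma 5.2 of [6] gives an Euler equation for the value iteration functions. In two examples this equation is solved, and the optimal policy $f$ is found as the limit of the maximizers $f_n$. When no closed form exists, the usefulness of the method depends on how fast $f_n$ tends to $f$.

Under strong concavity, the error in the policy is at most a multiple of the square root of the error in the value (see [13] and [17]). This gives the rate $\sqrt\alpha$. Under an ergodicity hypothesis, policies converge faster than values (see [3] and [15]). The recursion of [6] is a form of Coleman's time iteration [4], which is a contraction in savings problems with labor income when $\alpha E\xi<1$ (see [11] and [12]). These results do not identify the worst-case rate for a given law of returns.

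That rate is found here for *regular* problems, that is, those with $U''<0$, an asymptotically logarithmic utility and an asymptotically power production function (Assumptions 4.1 and 4.2). Let $p$ be the total mass of the atoms of $\xi$, and put

$$
\theta^*=\begin{cases}\min\{\sqrt{\alpha p},\ \alpha E\xi/b\}&\text{if $\xi$ has exactly one atom $b$, and $\xi\ge b$ a.s.,}\\ \sqrt{\alpha p}&\text{otherwise.}\end{cases}\tag{1}
$$

Theorems 5.5 and 6.3 show that, for every law with compact support in $(0,\infty)$,

$$
\sup_{(U,h)\text{ regular}}\ \lim_{n\to\infty}\Big(\sup_{x>0}\frac{f_n(x)-f(x)}{h(x)}\Big)^{1/n}=\max\{\alpha,\theta^*\}.\tag{2}
$$

The inequality $\le$ needs only $E|\ln\xi|<\infty$.

Thus, for regular problems, the square root can be removed when $\xi$ has a density, as in [6]. It can also be removed when the law is singular and atomless, and when $\xi$ is constant. It cannot be removed for any nonconstant return with finitely many values, although the values converge like $O(n\alpha^n)$. In the worst case, therefore, discretizing the return doubles the number of iterations needed for high accuracy.

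For the loss of the rolling horizon policy, the worst-case rate is the square of (2). This may be compared with the general bound of order $\alpha^n$ for bounded rewards in [9].

The main difficulty is that a singular law has no evident smoothing effect. It is overcome by a theorem on random maps of the line. The proof uses the variational formula of Donsker and Varadhan [7], an entropy comparison in the manner of Ledrappier [10] and Crauel [5], and a separability argument from the theory of quasi-invariant measures (compare [1]).

Sections 2 and 3 treat random maps. Section 4 states the CIP, Section 5 proves the upper bound, and Section 6 constructs the examples.

## 2. RANDOM MAPS: BASICS

Write $\overline{\mathbb R}=[-\infty,\infty]$ and $B(z,r)=[z-r,z+r]$.

**Assumption 2.1.** $\phi\in C^1(\mathbb R)$, and $\phi'$ extends to a continuous positive function on $\overline{\mathbb R}$ with $\phi'(\pm\infty)\le1$.

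Set $\phi(\pm\infty)=\pm\infty$. Let $\{\eta_t\}$ be i.i.d. real random variables with an arbitrary law $m$, and define

$$s_{t+1}=\phi(s_t)+\eta_t,\qquad D_n=\prod_{t<n}\phi'(s_t).$$

Let $\mathcal A_n$ be the event that $\eta_0,\dots,\eta_{n-1}$ are all atoms of $m$. By submultiplicativity, the limits

$$\Lambda=\lim_n\big(\sup_sE_sD_n\big)^{1/n},\qquad \Lambda_0=\lim_n\big(\sup_sE_s[D_n;\mathcal A_n]\big)^{1/n}$$

exist, and $\sup_sE_sD_n\ge\Lambda^n$. Both expectations are continuous in the initial point $s\in\overline{\mathbb R}$.

**Remark 2.2.** The following standard facts will be used. In b) and c), $\lambda$ and $\lambda'$ are finite measures on $\mathbb R$.

a) Relative entropy $H(\cdot|\cdot)$ is jointly convex, is jointly lower semicontinuous for weak convergence, and obeys the chain rule. The sublevel sets of $H(\cdot|m)$ are compact (see [8]).

b) As $r\to0$, the ratio $\lambda'(B(z,r))/\lambda(B(z,r))$ converges $\lambda$-a.e. to the density of the absolutely continuous part of $\lambda'$ with respect to $\lambda$ (see [14], Chapter 2). The limit is positive $\lambda$-a.e. if and only if $\lambda\ll\lambda'$.

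c) For $C\ge1$,

$$\int\frac{\lambda'(B(z,Cr))}{\lambda(B(z,r))}\,\lambda(dz)\le3C\lambda'(\mathbb R).\tag{3}$$

To see this, interchange the integrals and divide $B(y,Cr)$ into at most $3C$ intervals of length at most $r$. On each of them, the $\lambda$-integral of $1/\lambda(B(z,r))$ is at most one.

A probability $Q$ on pairs $(s,\eta)\in\overline{\mathbb R}\times\mathbb R$ is called *stationary* if $s$ and $s':=\phi(s)+\eta$ have the same law $\nu$ and $H(Q|\nu\otimes m)<\infty$. In that case put

$$q=\frac{dQ}{d(\nu\otimes m)},\qquad \mathcal P(Q)=E_Q[\ln\phi'(s)-\ln q].$$

A Borel set $F$ is *invariant* if $1_F(s)=1_F(s')$ $Q$-a.s.

**Lemma 2.3.** Let Assumption 2.1 hold.

a) Every stationary $Q$ satisfies $\mathcal P(Q)\le\ln\Lambda$. If $\eta$ is $Q$-a.s. an atom of $m$, then $\mathcal P(Q)\le\ln\Lambda_0$.

b) Some stationary $Q$ is *maximal*, that is, $\mathcal P(Q)=\ln\Lambda$.

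c) If $Q$ is maximal, $F$ is invariant and $\nu(F)>0$, then $Q(\cdot\,|\,s\in F)$ is maximal.

*Proof.* a) Draw $s_0$ from $\nu$, and then each $\eta_t$ from $q(s_t,\cdot)m$. Under the resulting law $\hat P$, every pair $(s_t,\eta_t)$ has law $Q$. By Jensen's inequality,

$$\int E_sD_n\,\nu(ds)\ge\hat E\Big[D_n\Big/\prod_{t<n}q(s_t,\eta_t)\Big]\ge e^{n\mathcal P(Q)}.$$

If $\hat P(\mathcal A_n)=1$, the same holds with $D_n1_{\mathcal A_n}$ in place of $D_n$.

b) Let $s_0$ maximize $E_sD_n$, and now let $d\hat P=D_n\,dP/E_{s_0}D_n$. Let $Q_n$ be the average over $t<n$ of the $\hat P$-laws of $(s_t,\eta_t)$, with first marginal $\nu_n$. The chain rule and convexity give

$$nH(Q_n|\nu_n\otimes m)\le H(\hat P|P)=\hat E\ln D_n-\ln E_{s_0}D_n\le n\int\ln\phi'\,d\nu_n-n\ln\Lambda .$$

In particular, the second marginals have bounded entropy relative to $m$, so $\{Q_n\}$ has a weak limit point $Q$. Under $Q_n$ the laws of $s$ and $s'$ differ by at most $2/n$ in total variation, so under $Q$ they agree. Lower semicontinuity yields $\mathcal P(Q)\ge\ln\Lambda$.

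c) Assume $\nu(F)<1$. Conditioning on $F$, or on its complement, gives a stationary probability with the same density $q$. The value $\mathcal P(Q)$ is a convex combination of their two values, and neither exceeds $\ln\Lambda$. $\square$

## 3. RANDOM MAPS: PRELIMINARY RESULTS

Assumption 2.1 holds throughout this section. For a stationary $Q$ with $\nu(\mathbb R)=1$, let $\bar\nu$ and $\bar\nu_\eta$ be the images under $\phi$ of $\nu$ and $q(\cdot,\eta)\nu$. Let $\nu_\eta=\tau_\eta\bar\nu_\eta$, where $\tau_\eta$ is translation by $\eta$. These measures are finite for $m$-a.e. $\eta$. The pair $(s',\eta)$ has law $\nu_\eta(dz)m(d\eta)$, and $\int\bar\nu_\eta\,m(d\eta)=\bar\nu$. Define

$$Z_r=\ln\frac{\bar\nu(B(\phi(s),r))}{\nu(B(s,r))}.$$

Since $\phi$ is bi-Lipschitz, (3) gives

$$\sup_{r>0}E_Qe^{|Z_r|}<\infty.\tag{4}$$

**Lemma 3.1.** Let $Q$ be stationary with $\nu(\mathbb R)=1$. Then $\nu_\eta\ll\nu$ for $m$-a.e. $\eta$, and

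$$E_Q\ln q+\liminf_{r\to0}E_QZ_r\ge0.\tag{5}$$

*Proof.* Put

$$X_r=\ln\frac{\nu_\eta(B(s',r))}{\nu(B(s',r))},\qquad Y_r=\ln\frac{\bar\nu_\eta(B(\phi(s),r))}{\bar\nu(B(\phi(s),r))}.$$

By (3), $E_Qe^{-X_r}\le3$ and $E_Qe^{-Y_r}\le3$. Also $E_Q[e^{Y_r}/q]\le\iint e^{Y_r}\,dm\,d\nu=1$. Hence $Y_r$ is integrable and $E_QY_r\le E_Q\ln q$.

The numerators in $X_r$ and $Y_r$ coincide. Therefore, with $g(z)=\ln\nu(B(z,r))$,

$$Y_r+Z_r-X_r=g(s')-g(s).$$

The positive and negative parts of the right side have equal expectations. Indeed, this is true for the bounded function $\max\{g,-N\}$ by stationarity, and it passes to $g$ by monotone convergence. The positive part of the left side is integrable. It follows that

$$E_QX_r=E_QY_r+E_QZ_r\le E_Q\ln q+E_QZ_r.$$

By Remark 2.2 b), $X_r$ converges a.s. to some $X\in(-\infty,\infty]$ with $E_Qe^{-X}\le1$. The negative parts of the $X_r$ are uniformly integrable. Jensen's inequality and Fatou's lemma now give

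$$0\le E_QX\le E_Q\ln q+\liminf_{r\to0} E_QZ_r<\infty.$$

This proves (5). It also shows that $X<\infty$ a.s., which means that $\nu_\eta\ll\nu$ for $m$-a.e. $\eta$. $\square$

Given a sequence $r_j\to0$, a measure $\lambda$ is called *flat at* $z\in\operatorname{supp}\lambda$ if

$$\lambda(B(z,cr_j))/\lambda(B(z,r_j))\to c\quad\text{for every }c>0.$$

It suffices to test rational $c$, so these points form a Borel set. If $\lambda\ll\lambda'$, then by Remark 2.2 b) flatness of $\lambda$ and flatness of $\lambda'$ are equivalent at $\lambda$-a.e. point.

**Lemma 3.2.** Let $\lambda$ be a finite measure. Suppose that $\|\tau_{t_j}\lambda-\lambda\|\to0$ in total variation for some nonzero numbers $t_j\to0$. Then $\lambda$ is flat $\lambda$-a.e. along some sequence $r_j\to0$.

*Proof.* After changing signs and passing to a subsequence, $0<t_j\le2^{-j}$, and the measure $\delta_j=|\tau_{t_j}\lambda-\lambda|$ has mass at most $2^{-j}$. Let $r_j=jt_j$. By (3),

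$$\int\sum_jj\,\frac{\delta_j(B(z,2jr_j))}{\lambda(B(z,r_j))}\,\lambda(dz)\le\sum_j6j^22^{-j}<\infty .$$

Thus $\delta_j(B(z,2jr_j))=o(1/j)\lambda(B(z,r_j))$ for $\lambda$-a.e. $z$.

Fix such a $z$ and consider the cells $I_i=z+[it_j,(i+1)t_j)$, $|i|\le j^2$. Since $|\lambda(I_i)-\lambda(I_{i-1})|\le\delta_j(I_i)$, the masses of any two cells differ by at most $\delta_j(B(z,2jr_j))$. The ball $B(z,r_j)$ contains $2j$ cells and is covered by $2j+1$ cells. Hence, uniformly in $i$,

$$\lambda(I_i)=(1+o(1))\,\lambda(B(z,r_j))/(2j).$$

Counting the cells in $B(z,cr_j)$ completes the proof. $\square$

**Theorem 3.3.** Under Assumption 2.1, $\Lambda\le\max\{1,\Lambda_0\}$ for every law $m$.

*Proof.* Suppose that $\Lambda>\max\{1,\Lambda_0\}$, and let $Q$ be maximal. The set $\{\pm\infty\}$ is invariant, and a stationary probability carried by it has $\mathcal P\le0$. So $\nu(\mathbb R)=1$ by Lemma 2.3 c).

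By Lemma 2.3 a), with positive $Q$-probability $\eta$ is not an atom of $m$. Together with Lemma 3.1, this shows that uncountably many $\eta$ have $\nu_\eta$ finite, nonzero and absolutely continuous with respect to $\nu$. The corresponding triples $(\eta,\bar\nu_\eta,\nu_\eta)$ form an uncountable subset of the separable space $\mathbb R\times L^1(\bar\nu)\times L^1(\nu)$. One of them, with parameter $\eta_*$, is therefore a limit of others, with parameters $\eta_j\ne\eta_*$. For $t_j=\eta_j-\eta_*$,

$$\|\tau_{t_j}\nu_{\eta_*}-\nu_{\eta_*}\|\le\|\bar\nu_{\eta_*}-\bar\nu_{\eta_j}\|+\|\nu_{\eta_j}-\nu_{\eta_*}\|\to0.$$

Take the sequence $\{r_j\}$ given by Lemma 3.2 for $\nu_{\eta_*}$, and let $F$ be the set where $\nu$ is flat. Since $0\neq\nu_{\eta_*}\ll\nu$, it follows that $\nu(F)>0$.

The set $\phi^{-1}(B(\phi(s),r))$ lies between two balls centered at $s$ with radii $(1+o(1))r/\phi'(s)$. Hence, for $s\in F$,

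$$\bar\nu(B(\phi(s),cr_j))/\nu(B(s,r_j))\to c/\phi'(s),\tag{6}$$

and so $\bar\nu$ is flat at $\phi(s)$. For $Q$-a.e. pair with $s\in F$, it follows successively that $\bar\nu_\eta$ is flat at $\phi(s)$, that $\nu_\eta$ is flat at $s'$, and that $s'\in F$. As $s$ and $s'$ have the same law, $F$ is invariant.

Replace $Q$ by $Q(\cdot\,|\,s\in F)$. This probability is maximal, and its marginal is flat almost everywhere. By (6) and (4), applied to the new $Q$, $E_QZ_{r_j}\to-E_Q\ln\phi'(s)$. Then (5) gives $\ln\Lambda=\mathcal P(Q)\le0$, a contradiction. $\square$

## 4. CONSUMPTION-INVESTMENT PROBLEM

Starting from $x_0=x>0$, the investor consumes $a_t\in[0,h(x_t)]$, and wealth evolves by

$$x_{t+1}=\xi_t(h(x_t)-a_t).$$

The returns $\xi_t>0$ are i.i.d. with law $\mu$, and $E|\ln\xi|<\infty$ is assumed from now on. For $\alpha\in(0,1)$, let

$$v(\pi,x)=E_x^\pi\sum_{t\ge0}\alpha^tU(a_t),\qquad V(x)=\sup_\pi v(\pi,x).$$

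Let $\mathcal C$ be the set of functions on $(0,\infty)$ with a continuous real extension to $[0,\infty]$. Let $\mathcal C_+$ be the subset for which this extension is positive.

**Assumption 4.1.** The production function satisfies:

a) $h\in C^2((0,\infty))$ is concave, $h'>0$ and $h(0)=0$;

b) $\gamma(x):=xh'(x)/h(x)\in\mathcal C_+$ and $x^2h''(x)/h(x)\in\mathcal C$.

**Assumption 4.2.** The utility satisfies $U\in C^2((0,\infty))$, $U'(\infty)=0$ and $-a^2U''(a)\in\mathcal C_+$. Accordingly, $U(0)=-\infty$.

A pair $(U,h)$ satisfying both assumptions is called *regular*. For such a pair $aU'(a)\in\mathcal C_+$, and there is $K\ge1$ such that

$$K^{-1}\le aU'(a)\le K,\qquad K^{-1}\le-a^2U''(a)\le K,\qquad K^{-1}\le\gamma\le1.\tag{7}$$

The value iteration functions are $v_0=0$ and

$$v_n(x)=\max_{a\in[0,h(x)]}\{U(a)+\alpha Ev_{n-1}(\xi(h(x)-a))\}.$$

Let $f_n$ be the maximizer, so that $f_1=h$, and let $f$ be the optimal policy. The quantities of interest are

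$$\varepsilon_n=\frac{f_n-f}{h},\qquad\operatorname{rate}(U,h)=\lim_n\|\varepsilon_n\|_\infty^{1/n}.$$

Their existence is proved in Section 5.

### 4.1. Remarks about the CIP

1. No density is assumed, so the properties of the CIP needed below are proved directly rather than quoted from [6].

2. The pair $U=\ln$, $h(x)=x^\gamma$ of Example 6.1 in [6] is regular. The power utility of its Example 6.2 is not. Some condition at zero and infinity is needed for (2), because in that example both values and policies can converge at rates arbitrarily close to one.

3. Apart from $U''<0$, regularity adds nothing on compact sets to the usual smoothness, monotonicity and concavity conditions. Suppose that a problem with these properties has a compact interval $I\subset(0,\infty)$ invariant under all the policies $f_n$, $n\ge2$, and that $\inf_{n}\inf_If_n>0$. On $I$, the recursion (8) below uses $U$ and $h$ only on compact intervals. They can be modified elsewhere to form a regular pair, so Theorem 5.5 bounds the rate on $I$.

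## 5. MAIN RESULTS ABOUT THE CIP

In this section $(U,h)$ is regular. Define

$$k_n=h-f_n,\qquad w_n=h'U'(f_n),\qquad M_n(y)=\alpha E[\xi w_n(\xi y)],\qquad W_n=-x^2w_n'.$$

The Euler equation of [6], Lemma 5.2, takes the form

$$U'(f_{n+1})=M_n(k_{n+1}).\tag{8}$$

Its derivative involves

$$\beta_n=-x^2h''U'(f_n),\qquad r_n=-h^2U''(f_n),\qquad c_n=-h^2M_{n-1}'(k_n)=\alpha\frac{h^2}{k_n^2}EW_{n-1}(\xi k_n).$$

**Lemma 5.1.** For all $n\ge1$, $f_n\in C^1$, $f_n/h\in\mathcal C_+$, $v_n'=w_n$, and (8) holds. There are $C,\delta_0>0$, independent of $n$, such that

$$K^{-2}\le xw_n\le K_1:=\frac K{1-\alpha},\qquad C^{-1}\le W_n\le C,\qquad\delta_0\le\frac{f_{n+1}}h\le1-\delta_0.\tag{9}$$

Moreover, for $n\ge2$,

$$k_n'=h'\frac{r_n}{r_n+c_n},\qquad W_n=\beta_n+\gamma^2\frac{r_nc_n}{r_n+c_n}.\tag{10}$$

*Proof.* For $n=1$, $v_1=U(h)$, $xw_1=\gamma hU'(h)$ and $W_1=\beta_1+\gamma^2r_1$.

Suppose that $v_n'=w_n$, that $xw_n\in\mathcal C_+$ obeys (9), and that $W_n$ is continuous, positive and bounded. Dominated convergence shows that $\alpha Ev_n(\xi y)$ has derivative $M_n\in C^1$, with $M_n'<0$ and $M_n(0+)=\infty$. The maximizer $f_{n+1}$ is therefore interior and is the unique solution of (8). The implicit function theorem gives (10), and the chain rule gives $v_{n+1}'=w_{n+1}$.

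By (8),

$$hU'(f_{n+1})=f_{n+1}U'(f_{n+1})+k_{n+1}M_n(k_{n+1}).$$

The two summands lie in $[K^{-1},K]$ and $[\alpha K^{-2},\alpha K_1]$, and their ratio is $f_{n+1}/k_{n+1}$. This gives the bounds on $xw_{n+1}$ and $f_{n+1}/h$, with $\delta_0=\alpha/(K^2K_1)$. As $x$ tends to $0$ or $\infty$, so do $f_{n+1}$ and $k_{n+1}$. Hence both summands belong to $\mathcal C_+$, and so do $f_{n+1}/h$ and $xw_{n+1}$. Also $0<W_{n+1}\le\beta_{n+1}+r_{n+1}$, which is bounded independently of $n$.

For the lower bound on $W_n$, let $u_n=\sup w_n^2/|w_n'|$, so that $u_1\le K^3$. The Cauchy–Schwarz inequality gives $M_n^2\le\alpha u_n|M_n'|$. By (8) and (10),

$$\frac{w_{n+1}^2}{|w_{n+1}'|}\le\frac{U'(f_{n+1})^2}{|U''(f_{n+1})|}+\frac{M_n(k_{n+1})^2}{|M_n'(k_{n+1})|}\le K^3+\alpha u_n.$$

Thus $u_n\le K^3/(1-\alpha)$ and $W_n\ge(1-\alpha)K^{-7}$. $\square$

**Lemma 5.2.** The $f_n$ decrease to an optimal policy $f$, and $V(x)-v_n(x)=O(n\alpha^n)$ for each $x$. With $k=h-f$, $w=h'U'(f)$ and $M(y)=\alpha E[\xi w(\xi y)]$, one has $V'=w$ and

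$$U'(f)=M(k).\tag{11}$$

No other interior policy with $xw$ bounded satisfies (11). Finally,

$$\|\varepsilon_{n+1}\|_\infty^2\le KK_1\alpha^n.\tag{12}$$

*Proof.* Clearly $f_2\le f_1$. If $f_{n+1}\le f_n$, then $M_{n+1}\ge M_n$, and (8) gives $f_{n+2}\le f_{n+1}$. Let $f=\lim f_n$. By (9), $w_n\to w$ and $M_n\to M$ locally uniformly, so (11) holds.

By (7), $|U(a)|\le|U(1)|+K|\ln a|$ and $|\ln h(x)|\le|\ln h(1)|+|\ln x|$. Under every policy, therefore, $EU^+(a_t)\le C_x(1+t)$. If all consumption shares lie in $[\delta_0,1-\delta_0]$, then also $E|U(a_t)|+E|\ln x_t|\le C_x(1+t)$. The first bound gives $V\le v_n+O(n\alpha^n)$. The second, applied to the policy that uses $f_n,\dots,f_2$ and then $h/2$ forever, gives the reverse inequality.

Consequently $V'=w$. Since $|v_n(y)|\le C+K_1|\ln y|$, a passage to the limit gives $V=U(f)+\alpha EV(\xi k)$. Iterating this identity shows that $f$ is optimal.

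Now let $g$ be an interior policy, and define $w_g$ and $M_g$ from $g$ as above. Suppose that $xw_g$ is bounded and $U'(g)=M_g(h-g)$. For positive functions $u,\tilde u$, put

$$\Gamma(u,\tilde u)=\sup_{x,z>0}(x-z)(u(x)-\tilde u(z))\le\max\{\sup xu,\sup x\tilde u\}.$$

Directly from the definition, $\Gamma(M_g,M_n)\le\alpha\Gamma(w_g,w_n)$. Write $a=g(x)$ and $\tilde a=f_{n+1}(z)$. Concavity of $h$ and the two Euler equations give

$$
\begin{aligned}
(x-z)(w_g(x)-w_{n+1}(z))&\le(h(x)-h(z))(U'(a)-U'(\tilde a))\\
&\le\Gamma(M_g,M_n)+(a-\tilde a)(U'(a)-U'(\tilde a)).
\end{aligned}
$$

The last term is nonpositive, so $\Gamma(w_g,w_{n+1})\le\alpha\Gamma(w_g,w_n)$. Taking $z=x$ and using (7),

$$(g-f_{n+1})^2/h^2\le K\alpha^n\Gamma(w_g,w_1).$$

Hence $g=f$, and (12) follows. $\square$

The next lemma is a version, uniform on $(0,\infty)$, of the differentiability theorems of Araujo [2] and Santos [16].

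**Lemma 5.3.** The functions $f$ and $w$ are $C^1$, and $W_n\to W:=-x^2w'\in\mathcal C_+$ uniformly. The elasticity $\lambda:=xk'/k$ belongs to $\mathcal C_+$ and is at most one at $0$ and $\infty$. Moreover,

$$W\ge\alpha\lambda\frac{xh'}k\,EW(\xi k)\ge\alpha\lambda^2\,EW(\xi k).\tag{13}$$

*Proof.* By (12), $f_n/h\to f/h$ uniformly. So $\beta_n$, $r_n$ and $h/k_n$ converge uniformly to $\beta\in\mathcal C$, $r\in\mathcal C_+$ and $h/k\in\mathcal C_+$.

For $x\in[0,\infty]$, let $\overline W(x)$ and $\underline W(x)$ be the upper and lower limits of $W_n(y)$ as $n\to\infty$ and $y\to x$. By (9), $L=\sup\overline W/\underline W$ is finite. Let $c=\alpha(h/k)^2E\underline W(\xi k)$, so that $c\ge\epsilon r$ for some $\epsilon>0$. Fatou's lemma and (10) give

$$\underline W\ge\beta+\gamma^2\frac{rc}{r+c},\qquad\overline W\le\beta+\gamma^2\frac{rLc}{r+Lc}.$$

Since $\beta\ge0$, it follows that $L\le L(1+\epsilon)/(1+L\epsilon)$, whence $L=1$. By compactness of $[0,\infty]$, $W_n$ converges uniformly to an element of $\mathcal C_+$.

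Thus (10) passes to the limit. With $\kappa=r/(r+c)<1$, it gives $\lambda=\kappa xh'/k\in\mathcal C_+$ and $W\ge\gamma^2\kappa c$, which yields (13).

Finally, $\lambda-\gamma$ is the derivative of the bounded function $\ln(k/h)$ with respect to $\ln x$. Its limits at $0$ and $\infty$ must therefore vanish. $\square$

By this lemma, $\phi(s)=\ln k(e^s)$ satisfies Assumption 2.1. With $\eta_t=\ln\xi_t$, the chain $s_t$ is the logarithm of optimal wealth, and $D_n=\prod_{t<n}\lambda(x_t)$.

**Lemma 5.4.** Uniformly in $x$, $\varepsilon_n(x)=e^{o(n)}\alpha^nE_xD_n$. In particular, $\operatorname{rate}(U,h)=\alpha\Lambda$.

*Proof.* Let $e_n=x(w-w_n)$. By the mean value theorem,

$$U'(f)-U'(f_{n+1})=\tilde r_n\varepsilon_{n+1}/h,\qquad M_n(k_{n+1})-M_n(k)=\tilde c_n\varepsilon_{n+1}/h.$$

Here $\tilde r_n$ and $\tilde c_n$ lie between fixed positive constants. By Lemma 5.3 they tend uniformly to $r$ and $c$. By (8) and (11), the two left sides add up to

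$$M(k)-M_n(k)=\alpha Ee_n(\xi k)/k.$$

Hence, uniformly in $x$,

$$e_{n+1}=\gamma\tilde r_n\varepsilon_{n+1}=\alpha\frac{xh'}k\frac{\tilde r_n}{\tilde r_n+\tilde c_n}Ee_n(\xi k)=(1+o(1))\,\alpha\lambda\,Ee_n(\xi k).$$

Since $e_1$ lies between positive constants, iteration proves the claim. $\square$

**Theorem 5.5.** If $(U,h)$ is regular and $E|\ln\xi|<\infty$, then

$$\operatorname{rate}(U,h)\le\max\{\alpha,\theta^*\}.$$

*Proof.* By Lemma 5.4 and Theorem 3.3, it suffices to show that $\alpha\Lambda_0\le\theta^*$.

Iterating (13) gives $\alpha^nE_xD_n^2\le\sup W/\inf W$. Since $P(\mathcal A_n)=p^n$, the Cauchy–Schwarz inequality yields $E_x[D_n;\mathcal A_n]\le C(p/\alpha)^{n/2}$. Thus $\alpha\Lambda_0\le\sqrt{\alpha p}$.

Suppose now that $b$ is the only atom, $\xi\ge b$ and $E\xi<\infty$. From (13), (11) and the monotonicity of $w$,

$$W(x)\ge\alpha p\lambda\frac{xh'}kW(bk),\qquad xw(x)\le\alpha xh'\,w(bk)\,E\xi .$$

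The function $J=W/(xw)$ lies between positive constants. Dividing the two inequalities gives

$$p\lambda(x)J(bk(x))\le(E\xi/b)J(x).$$

On $\mathcal A_n$, $x_{t+1}=bk(x_t)$ for $t<n$. Therefore $E_x[D_n;\mathcal A_n]\le C(E\xi/b)^n$, and $\alpha\Lambda_0\le\alpha E\xi/b$. $\square$

The rolling horizon policy applies the same $f_n$ in every period.

**Corollary 5.6.** Under the same hypotheses,

$$\lim_n\Big(\sup_x[V(x)-v(f_n,x)]\Big)^{1/n}=\operatorname{rate}(U,h)^2.$$

*Proof.* Let $G(x,a)=U(a)+\alpha EV(\xi(h(x)-a))$. Then $G_a(x,f(x))=0$, and $-h^2G_{aa}$ lies between positive constants when $a/h\in[\delta_0,1-\delta_0]$. So for $n\ge2$ the gap $V(x)-G(x,f_n(x))$ lies between fixed positive multiples of $\varepsilon_n(x)^2$. The loss $V(x)-v(f_n,x)$ is the expected discounted sum of these gaps under $f_n$. It thus lies between $C^{-1}\varepsilon_n(x)^2$ and $C\|\varepsilon_n\|_\infty^2$. $\square$

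## 6. EXAMPLES

### 6.1. Example: logarithmic utility

Let $U=\ln$ and $h(x)=x$. For every law, (8) gives the classical formula

$$f_n(x)=\frac{1-\alpha}{1-\alpha^n}\,x.$$

The rate is $\alpha$. Hence (2) holds whenever $\theta^*\le\alpha$, with no restriction on the support.

### 6.2. Example: a utility with slowly converging policies

In this subsection $\mu$ has compact support in $(0,\infty)$. The problem with production $Ax$, return $\xi$ and utility $U(a/A)$ has the same $\varepsilon_n$ as the problem with production $h(x)=x$, return $R=A\xi$ and utility $U$. The second form is used below.

The idea is to find a finite set of states in which the atoms tend to keep the wealth. The value function is then curved sharply at those states, so that nearby optimal paths separate quickly.

**Lemma 6.1.** Let $\alpha<\theta<\theta^*$. There are $A,\sigma>0$, a number $\rho>\theta^2/\alpha$, a nonempty finite set $T\subset(0,\infty)$ and a function $\psi:T\to(0,\infty)$ such that

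$$\alpha ER^{1-\sigma}=\theta^\sigma,\qquad\sum_{z'\in T}P(\theta Rz=z')\psi(z')=\rho\psi(z)\quad(z\in T).\tag{14}$$

*Proof.* Fix $p'\in(\theta^2/\alpha,p)$. Choose atoms $b_1,\dots,b_d$ of total mass greater than $p'$, with $d\ge2$ if $\mu$ has more than one atom. Choose positive integers $n_i$, with sum $N$, such that $\mu\{b_i\}\ge p'n_i/N$. Define $A$ by $\prod_i(\theta Ab_i)^{n_i}=1$.

Consider the sequences of $jN$ returns in which each $b_i$ occurs $jn_i$ times. For the multinomial law with probabilities $n_i/N$, this is the most likely of at most $(jN+1)^d$ count vectors. Under $\mu$, these sequences therefore have total probability at least $(p')^{jN}(jN+1)^{-d}$. Along each of them, the factors $\theta R$ multiply to one.

Let $T_0$ be the finite set of their partial products. The matrix $(P(\theta Rz=z'))_{z,z'\in T_0}$ has spectral radius

$$\rho\ge p'(jN+1)^{-d/(jN)},$$

which exceeds $\theta^2/\alpha$ for large $j$. Let $\psi$ be a nonnegative Perron eigenvector, and let $T$ be its support.

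The first equation in (14) is equivalent to $\alpha E(\theta R)^{1-\sigma}=\theta$. At $\sigma=1$ the left side equals $\alpha<\theta$. If $P(\theta R<1)>0$, it tends to infinity with $\sigma$, so a root exists. Otherwise $d=1$ and $\xi\ge b_1$, which is the first case of (1). Then the value at $\sigma=0$ is $\alpha E\xi/b_1>\theta$, and there is a root in $(0,1)$. $\square$

**Lemma 6.2.** With the data of Lemma 6.1, let $0<\kappa_0<\theta^2/(\alpha\rho)$. There is a $C^\infty$ utility satisfying Assumption 4.2 whose optimal investment $k$ is $C^\infty$ and satisfies

$$k(z)=\theta z,\qquad k'(z)>\kappa_0\qquad(z\in T).$$

*Proof.* The derivative of the value function is chosen first, and $U$ is recovered from it. Call $w$ a *profile* if $w\in C^\infty$, $w'<0$, and $xw(x)$ is a positive constant near $0$ and a positive constant near $\infty$. Then $M(y)=\alpha E[Rw(Ry)]$ is a profile, and $k=M^{-1}\circ w$ equals $\alpha x$ near both ends.

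If $k'<1$ everywhere, then $f=x-k$ is an increasing diffeomorphism of $(0,\infty)$. The formula $U'=w\circ f^{-1}$ defines a smooth utility satisfying Assumption 4.2. Equation (11) holds, so $f$ is optimal by Lemma 5.2. It remains to construct a suitable profile.

*Step 1: a profile with $k(z)=\theta z$ on $T$.* Let $S$ be a smooth function with values between $1$ and $\sigma$, equal to $\sigma$ on $[-1,1]$ and to $1$ outside $[-2,2]$. Define

$$w_0(x)=\exp\Big(-\int_0^{\ln x}S(t/L)\,dt\Big),$$

with associated functions $M_0$ and $k_0$. Write $\tau=S(L^{-1}\ln x)$. As $L\to\infty$,

$$\frac{w_0(yx)}{w_0(x)}=y^{-\tau}+o(1),\qquad\frac{w_0'(yx)}{w_0'(x)}=y^{-\tau-1}+o(1),$$

uniformly in $x$ and locally uniformly in $y>0$. With $\Theta(\tau)=(\alpha ER^{1-\tau})^{1/\tau}$, it follows that

$$\frac{k_0(x)}x=\Theta(\tau)+o(1),\qquad k_0'(x)=\frac{w_0'(x)}{M_0'(k_0(x))}=\Theta(\tau)+o(1).$$

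The convex function $\tau\mapsto\alpha ER^{1-\tau}$ is less than one at $1$ and at $\sigma$, hence also between them. Thus $\sup k_0'<1$ for large $L$. Since $w_0=x^{-\sigma}$ on $[e^{-L},e^L]$, (14) also gives $k_0(z)=\theta z$ on $T$ for large $L$. Fix such an $L$.

*Step 2: adding curvature on $T$.* Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. Put $\chi_\delta(t)=\chi(\delta\ln|t|)$, with $\chi_\delta(0)=1$, and $g_\delta(t)=t\chi_\delta(t)$. These functions are smooth and vanish for $|t|\ge e^{-1/\delta}$. Moreover,

$$g_\delta'=\chi_\delta+O(\delta),\qquad|\chi_\delta(t)-\chi_\delta(t')|\le C\delta\,\big|\ln|t/t'|\big|.\tag{15}$$

Consider the functionals $\ell_z(u)=\alpha E[Ru(\theta Rz)]-u(z)$, $z\in T$. In the variable $\ln x$ they are distinct translates of one compactly supported signed measure, which is nonzero because $\theta\ne\alpha$. Comparing the largest points of their supports shows that they are linearly independent. Choose $u_z\in C_c^\infty((0,\infty))$ with $\ell_{z'}(u_z)=1_{\{z=z'\}}$.

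For fixed $\zeta>0$, define

$$w(x)=w_0(x)-\zeta\sum_{z\in T}\frac{\psi(z)}z\,g_\delta\Big(\frac xz-1\Big)+\sum_{z\in T}a_zu_z(x),$$

where the $a_z$ are chosen so that $\ell_z(w)=0$ on $T$. Since $\ell_z(w_0)=0$, one has $a_z=O(e^{-1/\delta})$. Let

$$\omega(x)=\zeta\sum_{z\in T}\psi(z)z^{-2}\chi_\delta(x/z-1).$$

Then, uniformly as $\delta\to0$,

$$-w'=-w_0'+\omega+o(1),\qquad-M'(y)=-M_0'(y)+\alpha E[R^2\omega(Ry)]+o(1).\tag{16}$$

The perturbations of $w_0$ and $M_0$ are supported in a fixed compact set and tend uniformly to zero. Hence $w$ is a profile for small $\delta$, $k=k_0$ outside a fixed compact set, and $k\to k_0$ uniformly. The equations $\ell_z(w)=0$ say that $k(z)=\theta z$ on $T$. By (16), $k'=w'/M'(k)$ lies between positive constants independent of $\delta$.

*Step 3: the slope of $k$.* Fix $z\in T$ and retain in the expectation only the events $\theta Rz=z'\in T$. By (14),

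$$\alpha E[R^2\omega(Ry)]\ge\frac{\alpha\rho}{\theta^2}\,\zeta\psi(z)z^{-2}\chi_\delta\Big(\frac y{\theta z}-1\Big).$$

For $x\ne z$, the ratio of $k(x)/(\theta z)-1$ to $x/z-1$ is an average of $k'/\theta$. By (15), the values of $\chi_\delta$ at these two points differ by $O(\delta)$. For small $\delta$, at most one term of $\omega(x)$ is nonzero. Therefore

$$\alpha E[R^2\omega(Rk(x))]\ge\alpha\rho\theta^{-2}\omega(x)-O(\delta).$$

Now (16) gives, uniformly in $x$,

$$k'(x)\le\frac{|w_0'(x)|+\omega(x)}{|M_0'(k_0(x))|+\alpha\rho\theta^{-2}\omega(x)}+o(1)\le\max\Big\{k_0'(x),\frac{\theta^2}{\alpha\rho}\Big\}+o(1).$$

So $\sup k'<1$ for small $\delta$.

Finally, $\chi_\delta\to1_{\{0\}}$ pointwise. Dominated convergence and (14) give, for $z\in T$,

$$\lim_{\delta\to0}k'(z)=\frac{|w_0'(z)|+\zeta\psi(z)z^{-2}}{|M_0'(\theta z)|+\alpha\rho\theta^{-2}\zeta\psi(z)z^{-2}}.$$

This tends to $\theta^2/(\alpha\rho)$ as $\zeta\to\infty$. Choosing first $\zeta$ large and then $\delta$ small completes the proof. $\square$

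**Theorem 6.3.** Let $\mu$ have compact support in $(0,\infty)$, and let $0<t<\max\{\alpha,\theta^*\}$. There are a regular pair $(U,h)$, a state $z$ and a constant $c>0$ such that $h$ is linear, $U$ and $f$ are $C^\infty$, and

$$f_n(z)-f(z)\ge ct^n\qquad\text{for all }n\ge1.$$

Consequently, (2) holds.

*Proof.* If $\theta^*\le\alpha$, use Subsection 6.1. Otherwise choose $\theta$ with $\max\{\alpha,t\}<\theta<\theta^*$. Apply Lemmas 6.1 and 6.2, with $\kappa_0$ so close to $\theta^2/(\alpha\rho)$ that $\alpha\rho\kappa_0/\theta>t$.

On $T$, $\lambda=k'/\theta>\kappa_0/\theta$. By (14), optimal wealth started at $z\in T$ remains in $T$ for $n$ steps with probability at least $\rho^n\psi(z)/\max\psi$. Hence

$$\alpha^nE_zD_n\ge\frac{\psi(z)}{\max\psi}\Big(\frac{\alpha\rho\kappa_0}\theta\Big)^n.$$

Lemma 5.4 gives the stated bound. Together with Theorem 5.5, it gives (2). $\square$

With a smooth density, every regular problem has rate at most $\alpha$. The last result shows that this improvement over (12) cannot be made uniform in the density.

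**Corollary 6.4.** Let $0<t<\sqrt\alpha$. There are a smooth regular pair $(U,h)$, a state $z$ and $c>0$ with the following property. For every $n$, some $C^\infty$ density supported in $[1,4]$ gives $f_n(z)-f(z)\ge ct^n$.

*Proof.* Apply Theorem 6.3 to the uniform law on $\{2,3\}$, and write the resulting constant as $2c$. By induction in (8), each $f_n$ depends continuously on the law, for locally uniform convergence of functions and weak convergence of laws on $[1,4]$. The bound (12) does not depend on the law, so $f(z)$ is also continuous in the law. For a given $n$, a sufficiently fine mollification of the two-point law has the required property. $\square$
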